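# Statistical calibration of gene expression platforms from ranks alone: root-$n$ scales and nearly parametric oracle accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements from qRT-PCR, microarray and RNA-Seq can be combined through a system of measurement error models, provided that one knows a scale on which each platform is linear in the true expression level and has additive normal error. In this article the scales are unknown. Each platform reports an arbitrary increasing function of its noisy reading, and the expression levels of the $n$ genes are unknown constants. We prove that the ranks suffice to estimate the scales and the relative error variances at rate $n^{-1/2}$, with no smoothness or moment conditions. This holds for three platforms, and for two if the expression levels are not normally distributed. For bounded expression levels, we construct calibrated estimates by convex optimization and a search over the variance ratios. Their mean squared distance from a Bayes oracle, which knows the scales, the variances and the distribution of the expression levels, is $1/n$ up to logarithms. In contrast, if a distortion acts before the error, no polynomial rate for the variances is possible.

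## 1. Introduction

The three common platforms for measuring gene expression record different physical quantities: amplification cycles in qRT-PCR, fluorescence in microarray, and read counts in RNA-Seq. Their errors can be reduced by averaging, but only after the measurements have been put on a common scale and weighted by their precisions. No platform is free of error, so the scales and the weights must be learned by comparing the platforms with one another.

Sun, Kuczek and Zhu (2014) treated this as a problem of comparative calibration. They assumed that, after a log-2 transformation, each platform is linear in the true expression level with homoscedastic normal error. They estimated the intercepts, slopes and variances at rate $n^{-1/2}$. Their calibrated estimates are asymptotically as accurate as if these parameters were known. The analysis depends on the logarithm being the right transformation for every platform. The authors accordingly restricted the range of expression levels, ran Box–Cox diagnostics, and left nonlinear and nonparametric biases as an open direction.

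There are two reasons to expect a nonparametric version to be expensive. First, curves observed through normal measurement error can usually be estimated only at logarithmic rates [Fan and Truong (1993)]. Second, if the transformations are arbitrary, then all that survives of the data is one ranking of the genes per platform.

In this article we show that the rankings are enough. Up to the choice of an origin and a unit, we obtain three results.

1. The unknown scales and error variances can be estimated at rate $n^{-1/2}$ (Theorem 1). With three platforms the variances also have explicit, asymptotically normal estimates (Proposition 1).
2. The undistorted readings can be reconstructed gene by gene. The resulting estimates of expression levels are within mean squared distance $(\log n)^c/n$ of the generalized least squares oracle and of the Bayes oracle (Theorem 2).
3. The order of distortion and error matters. An arbitrarily small smooth distortion applied before the error forces logarithmic rates (Proposition 2).

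Section 2 defines the model and gives the estimates and their properties. Section 3 treats distortion before the error, and Section 4 contains a discussion. All proofs are in the Supplement that follows it.

## 2. Measurement error models and calibration

### 2.1. Platforms with unknown scales

Suppose that $p\ge2$ platforms measure $n$ genes. The measurement of gene $j$ by platform $i$ is

$$X_{ij}=H_i(U_{ij}),\qquad U_{ij}=\mu_j+\sigma_i e_{ij}.\tag{2.1}$$

Here $\mu_j$ is the true expression level, $\sigma_i>0$, and the $e_{ij}$ are independent $N(0,1)$. We call $U_{ij}$ the *reading*. The function $H_i$ is strictly increasing and otherwise arbitrary. On the reported scale, a platform may therefore have a nonlinear bias and skewed, heteroscedastic errors. The model of Sun, Kuczek and Zhu (2014) is the case of affine $H_i$, and our $\sigma_i^2$ is what they call the reproducibility of platform $i$.

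In the *functional* model the $\mu_j$ are constants, and $G$ denotes their empirical distribution. In the *structural* model they are drawn independently from $G$. Theorems 1 and 2 cover both. In either case the vectors $U_j=(U_{1j},\dots,U_{pj})$ are independent, and the average of their densities is

$$\pi_\theta(u)=\int\prod_{i=1}^p\frac1{\sigma_i}\varphi\Big(\frac{u_i-\mu}{\sigma_i}\Big)\,dG(\mu),\qquad\theta=(G,\sigma),$$

where $\varphi$ is the standard normal density. Let $P_i$ and $\pi_i$ be the marginal distribution functions and densities of $\pi_\theta$, and let $C_\theta$ be its copula.

A common affine change of the readings can be absorbed in the $H_i$. We fix the unit by setting $\sigma_1=1$ throughout, and specify the origin in each result. The distribution $G$ carries the topology of weak convergence.

Our procedures use the rank $R_{ij}$ of $X_{ij}$ among $X_{i1},\dots,X_{in}$, and the empirical copula

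$$\hat C(v)=n^{-1}\#\{j:R_{ij}\le nv_i\text{ for all }i\}.$$

We compare them with two oracles. The first knows the $H_i$ and $\sigma$, and uses the generalized least squares estimate

$$S_j=\tau^2\sum_{i}U_{ij}/\sigma_i^2\sim N(\mu_j,\tau^2),\qquad\tau^{-2}=\sum_i\sigma_i^{-2}.$$

The second also knows $G$, and uses $m_{G,\tau}(S_j)$, where

$$m_{G,\tau}(t)=\frac{\int\mu\,\varphi((t-\mu)/\tau)\,dG(\mu)}{\int\varphi((t-\mu)/\tau)\,dG(\mu)}.$$

Among rules that apply the same function to the readings of every gene, the second oracle has the smallest average mean squared error.

### 2.2. Parameter estimation

For affine $H_i$, three platforms identify the structural parameters [Barnett (1969)]. Two do so unless $G$ is normal [Reiersøl (1950)], and efficient estimation in that case was studied by Bickel and Ritov (1987). When the scale and the variance are known, the Bayes oracle can be approached at a nearly parametric rate [Jiang and Zhang (2009)].

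With unknown $H_i$ and normal $G$, model (2.1) is a Gaussian copula model, for which rank methods are well understood [Klaassen and Wellner (1997), Segers, van den Akker and Werker (2014)]. Closest to our setting are two other parametric copula models. Li, Brown, Huang and Bickel (2011) assessed high-throughput experiments on unknown scales through a two-component normal mixture, with a heuristic justification of their estimates. Krupskii, Huser and Genton (2018) added a parametric common factor to a normal vector. With extreme value errors of a common scale in place of normal errors, one obtains Archimedean copulas, whose special algebra permits nonparametric inference [Genest and Rivest (1993)].

Unknown transformations have also been studied when the regressor is observed [Horowitz (1996), Keropyan, Strieder and Drton (2023)]. For a latent regressor, Hu and Schennach (2008) and Schennach and Hu (2013) give nonparametric identification theorems, and Ogut and Yin (2026) give partial identification under curvature bounds. We know of no earlier polynomial rate for (2.1) when $G$ and all the $H_i$ are nonparametric.

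#### Structural parameters

Call $\theta$ *admissible* if $G$ is not a point mass and, when $p=2$, is not normal. Both exclusions are necessary. A point mass gives the independence copula for every $\sigma$. A normal $G$ with $p=2$ gives a copula that depends on a single correlation, which does not determine $\sigma_2$.

Take the origin at $u_0=P_1^{-1}(1/2)$, and write $Q_{\theta,i}(v)=P_i^{-1}(v)-u_0$. Given a compact parameter set $\Theta$, define

$$\hat\theta=(\hat G,\hat\sigma)\in\arg\min_{\tilde\theta\in\Theta}\|\hat C-C_{\tilde\theta}\|_\infty,\qquad\hat h_i(x)=Q_{\hat\theta,i}\Big(\frac{\#\{j:X_{ij}\le x\}+1/2}{n+1}\Big).$$

The function $\hat h_i$ is the estimated calibration curve of platform $i$.

**Theorem 1.** *Let $\Theta_0\subset\Theta$ be a compact set of admissible parameters.*

*(i) Let $0<a'<a<1/2$. There is a constant $A$ such that, for all $\theta\in\Theta_0$ and $\tilde\theta\in\Theta$,*

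$$|\tilde\sigma-\sigma|+\max_i\sup_{a\le v\le1-a}|Q_{\tilde\theta,i}(v)-Q_{\theta,i}(v)|\le A\sup_{[a',1-a']^p}|C_{\tilde\theta}-C_\theta|.\tag{2.2}$$

*(ii) For each bounded interval $I$ there is a constant $A$ such that, for all $\theta\in\Theta_0$, all strictly increasing $H_i$ and all $0\le t\le\sqrt n$,*

$$\Pr\Big\{|\hat\sigma-\sigma|+\max_i\sup_{u\in I}|\hat h_i(H_i(u))-(u-u_0)|>\frac t{\sqrt n}\Big\}\le Ae^{-t^2/A}.$$

Compactness requires only tightness of the distributions $G$, so they may be discrete or heavy tailed. The rate cannot be improved, because it is the best rate for $\sigma_2$ even when the $H_i$ and the $\mu_j$ are known.

Theorem 1 also covers the nested design of Sun, Kuczek and Zhu (2014), in which further genes are measured on only a subset $\mathcal S$ of the platforms. For such a gene with fixed level $\mu_j$, average the $\hat h_i(X_{ij})$ over $i\in\mathcal S$ with weights proportional to $\hat\sigma_i^{-2}$. By (ii), the result differs by $O_P(n^{-1/2})$ from a normal variable with mean $\mu_j-u_0$ and variance $(\sum_{i\in\mathcal S}\sigma_i^{-2})^{-1}$. These are the limiting variances that those authors obtained under linearity.

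With three platforms there is an explicit estimate of the variances. For a smooth function $C$, put $\ell=\log\partial_1\partial_2\partial_3C$ and denote derivatives of $\ell$ by subscripts. Define

$$\gamma=\ell_{13}/\ell_{23},\qquad a_1=-\partial_1\log\gamma,\qquad a_2=\partial_2\log\gamma,$$

$$\mathcal I(C)=\gamma^2\,\frac{\ell_{12}/\gamma-\ell_{22}-a_2\ell_2-\partial_2a_2-a_2^2}{\gamma\ell_{12}-\ell_{11}-a_1\ell_1-\partial_1a_1-a_1^2}.\tag{2.3}$$

Let $\chi$ be a smooth probability density with compact support in $(0,1)^3$. Let $k_b$ be a smooth, compactly supported kernel of order 16 with bandwidth $b=n^{-1/30}$. Put $\check\sigma_2^2=\int\chi\,\mathcal I(k_b*\hat C)$, with an arbitrary value when this is undefined.

**Proposition 1.** *In the functional model with $p=3$ and fixed $\sigma$, suppose that the empirical distribution of the $\mu_j$ converges weakly to a nondegenerate distribution. Then $\sqrt n(\check\sigma_2^2-\sigma_2^2)$ converges in distribution to $N(0,\Gamma)$, with $\Gamma$ given in Section S.3. The same holds for platform 3 after relabeling.*

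#### Incidental parameters

We now estimate all $n$ expression levels, including those of genes with extreme readings. Take the origin at the mean of $G$, and assume that for a known $B>1$,

$$G([-B,B])=1,\quad\int\mu\,dG=0,\quad\int\mu^2dG\ge1/B,\quad1/B\le\sigma_i\le B.\tag{2.4}$$

Let $s=(1,s_2,\dots,s_p)$ range over a grid of mesh at most $n^{-1/2}$ with $s_i\in[1/B,B]$, and put $\tau_s^{-2}=\sum_is_i^{-2}$. For each $s$ we solve two convex problems.

*Step 1.* Assign scores $x_{i1}<\dots<x_{in}$ to the ranks of each platform, subject to $\sum_rx_{ir}=0$ and $|x_{ir}|\le\log n$, so as to minimize

$$\mathcal F_s(x)=\frac1{2(p-1)}\sum_{j=1}^n\sum_{i<k}(x_{i,R_{ij}}-x_{k,R_{kj}})^2-\sum_{i=1}^ps_i^2\sum_{r=1}^{n-1}\log(x_{i,r+1}-x_{ir}).\tag{2.5}$$

The criterion is strictly convex on the feasible set and has a unique minimizer $\hat x$. Put $\hat U_{ij}=\hat x_{i,R_{ij}}$ and $\hat S_j=\tau_s^2\sum_i\hat U_{ij}/s_i^2$.

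*Step 2.* Consider distributions $G'$ on a grid of mesh at most $n^{-1/2}$ in $[-B,B]$. Let $G_s$ minimize the squared Wasserstein distance $W_2^2$ between $G'*N(0,\tau_s^2)$ and the empirical distribution of the $\hat S_j$.

Finally, select the $s$ that minimizes $\|\hat C-C_{(G_s,s)}\|_\infty$. For this $s$, report $\hat U_{ij}$, $\hat S_j$ and $\hat\mu_j=m_{G_s,\tau_s}(\hat S_j)$.

The first term of (2.5) asks the platforms to agree, as in the optimal transformations of Breiman and Friedman (1985). The second is a weighted Jacobian term in the spirit of Box and Cox (1964), written with spacings as in Ranneby (1984). The weights are chosen so that the stationarity equations are a sample version of the Stein identity

$$\frac1n\sum_jE\big[(U_{ij}-U_{kj})1\{U_{ij}>u\}\big]=\sigma_i^2\pi_i(u),\qquad k\ne i.\tag{2.6}$$

This identity follows from $\int_z^\infty e\varphi(e)\,de=\varphi(z)$, and it holds whatever the $\mu_j$ are.

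**Theorem 2.** *Let $p\ge2$ and $n\ge3$, and assume (2.4). There are an absolute constant $c$ and a constant $A=A(p,B)$ such that the following hold for all strictly increasing $H_i$.*

*(i) With probability at least $1-An^{-3}$, simultaneously for all $i$ and $j$,*

$$|\hat U_{ij}-U_{ij}|\le\frac{A(\log n)^c}{\sqrt{\min(R_{ij},\,n+1-R_{ij})}}.$$

*(ii) The calibrated estimates satisfy*

$$\frac1n\sum_jE(\hat S_j-S_j)^2+\frac1n\sum_jE\{\hat\mu_j-m_{G,\tau}(S_j)\}^2\le\frac{A(\log n)^c}n.$$

In the structural model, the second term in (ii) is exactly the excess of the risk of $\hat\mu_j$ over the Bayes risk. In the functional model, (ii) shows that the root mean squared errors exceed those of the oracles by at most $n^{-1/2}$, up to logarithms. For comparison, the minimax excess risk over bounded priors is at least of order $n^{-1}(\log n/\log\log n)^2$ even when the scale and the variance are known [Polyanskiy and Wu (2021)].

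## 3. Distortion before the error

A nonlinear bias could instead be modeled as acting on $\mu_j$ before the error is added. Consider a favorable case in which only one platform is affected:

$$X_{2j}=f(\mu_j)+\sigma_2e_{2j},\qquad X_{ij}=\mu_j+e_{ij}\quad(i\ne2).\tag{3.1}$$

Let $\mathcal M(q,\eta)$ consist of the structural models (3.1) in which $G$ lives on $[-1,1]$ and has variance $1/2$, $\sigma_2^2\in[1,2]$, and $\|f-\mathrm{id}\|_{C^q}\le\eta$.

**Proposition 2.** *For every $p\ge2$, integer $q\ge1$ and $\eta\in(0,1)$, there is $a>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\sigma_2^2}\ \sup_{\mathcal M(q,\eta)}\Pr\{|\hat\sigma_2^2-\sigma_2^2|\ge a(\log n)^{-8q-1}\}\ge\tfrac12.$$

A rapidly oscillating bias in (3.1) can imitate additional measurement error. In (2.1), such an oscillation leaves the ranks unchanged.

## 4. Discussion

Under model (2.1), ignorance of the measurement scales costs nothing in rate for the structural parameters, and at most logarithmic factors for the calibrated estimates. No platform has to be linear or unbiased. In particular, the shapes of the microarray and RNA-Seq calibration curves can be learned from all the genes that these two platforms share. A reference such as qRT-PCR then supplies a physical origin and unit. As a third platform, it also protects against the loss of identifiability when $G$ is nearly normal.

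Normal, independent errors on some scale remain essential to our proofs, and ties are not treated. The constant in (2.2) comes from a compactness argument and is not explicit. The exact root-$n$ estimate in Theorem 1 requires a nonconvex minimization, whereas Theorem 2 uses $O(n^{(p-1)/2})$ convex problems. We have not optimized the power of the logarithm or studied numerical performance. Semiparametric efficiency remains open.

## Supplement: proofs

### S.1. A rigidity lemma

Write $\pi=\pi_\theta$ and

$$K(t)=\log\int e^{t\mu-\mu^2/(2\tau^2)}dG(\mu).$$

The function $K$ is real analytic and satisfies $K(t)\le\tau^2t^2/2$. If $G$ is nondegenerate, then $K''>0$. Differentiation under the integral gives

$$\partial_i(\sigma_i^2\pi)+u_i\pi=K'(t)\,\pi,\qquad t=\sum_ku_k/\sigma_k^2.\tag{S.1}$$

This is Tweedie's formula [see Efron (2011)]. We use the fact that its right side does not depend on $i$.

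**Lemma 1.** *Let $\theta$ be admissible. Let $f_i(u_i)$ and $g_i(u_i)$ be locally bounded measurable functions on open intervals $I_i$. Suppose that the distribution $\partial_i(g_i\pi)+f_i\pi$ on $\prod_k I_k$ does not depend on $i$. Suppose also that either*

*(a) the functions are smooth and each $g_if_i'$ is constant, or*

*(b) each $g_i+\sigma_i^2f_i'$ is constant.*

*Then there are constants $\kappa,b$ such that $g_i=\kappa\sigma_i^2$ and $f_i(u)=\kappa u+b$ almost everywhere, for all $i$.*

Eliminating unknown functions by differentiation is a familiar device for post-nonlinear models [Zhang and Hyvärinen (2009)]. A related functional equation was solved by Járai, Maksa and Páles (2004). The exceptional case below is the quadratic variance equation of Morris (1982).

*Proof.* Put $\kappa_i=g_i/\sigma_i^2$ and $b_i=g_i'+f_i-u_i\kappa_i$. Divide the hypothesis by $\pi$ and use (S.1). It follows that

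$$b_i(u_i)+\kappa_i(u_i)K'(t)\quad\text{does not depend on }i.\tag{S.2}$$

It suffices to show that all the $\kappa_i$ equal one constant $\kappa$. The $b_i$ then equal one constant $b$, and the conclusion follows.

If $p\ge3$, subtract (S.2) for two indices $i,k$ and differentiate in a third variable. This gives $(\kappa_i-\kappa_k)K''=0$, as required.

Let $p=2$. Use the variables $x=u_1/\sigma_1^2$ and $y=u_2/\sigma_2^2$, so that $t=x+y$. Put

$$\omega=\kappa_1-\kappa_2,\qquad\omega_1=(\partial_x+\partial_y)\omega,\qquad\Lambda=\log K''.$$

Both $\omega$ and $\omega_1$ are annihilated by $\partial_x\partial_y$. Applying this operator to $\omega K'=b_2-b_1$ gives

$$\omega_1+\omega\Lambda'=0.\tag{S.3}$$

Applying it again gives $\omega_1\Lambda''+\omega\Lambda'''=0$. Hence $\omega(\Lambda'''-\Lambda'\Lambda'')=0$. If the analytic function in parentheses is not identically zero, then $\omega=0$ almost everywhere and we are done.

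Otherwise $\Lambda''=c_2K''$ for a constant $c_2$. Integrating twice yields

$$K''=\tfrac12c_2(K')^2+c_1K'+c_0.$$

Suppose that $c_2=0$, so that $K''$ is proportional to $e^{c_1t}$. The bound $K\le\tau^2t^2/2$ forces $c_1=0$. Then $K$ is quadratic and $G$ is normal, which is excluded.

Thus $c_2\ne0$. The increasing function $K'$ is bounded, since an unbounded solution of this equation blows up in finite time. Its limits $m_-<m_+$ are the roots of the quadratic, and therefore

$$K'(t)=\frac{m_-+m_+ze^{\lambda t}}{1+ze^{\lambda t}}\qquad\text{for some }z,\lambda>0.$$

With $b_i^\pm=b_i+m_\pm\kappa_i$, equation (S.2) becomes

$$b_1^-(x)+ze^{\lambda y}e^{\lambda x}b_1^+(x)=b_2^-(y)+ze^{\lambda x}e^{\lambda y}b_2^+(y).$$

Integrate against two test functions of $y$ that separate $1$ and $e^{\lambda y}$. Solving the resulting linear system shows that $b_1^-$ and $e^{\lambda x}b_1^+$ are linear combinations of $1$ and $e^{\lambda x}$. Hence $\kappa_1$ and $b_1$ lie in $\mathcal V=\mathrm{span}\{1,e^{\lambda x},e^{-\lambda x}\}$.

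Return to derivatives in $u_1$. The definition of $b_1$ gives $f_1'-u_1\kappa_1'\in\mathcal V$. Under (a), it follows that $u_1\kappa_1\kappa_1'$ is a linear combination of pure exponentials. Under (b), the same is true of $u_1\kappa_1'$. The functions $e^{\beta u}$ and $ue^{\beta u}$, $\beta\in\mathbb R$, are linearly independent, so in both cases $\kappa_1$ is constant. By symmetry, so is $\kappa_2$. Now (S.3) reads $\omega\Lambda'=0$. Since $\Lambda'\not\equiv0$, we have $\omega=0$. ∎

### S.2. Proof of Theorem 1

Translating $G$ changes neither $C_\theta$ nor $Q_{\theta,i}$, and $u_0$ is continuous in $\theta$. We may therefore assume $u_0=0$ for all parameters. The function $\pi_\theta$, the marginal quantile functions and all their derivatives depend continuously on $\theta$, uniformly on compact sets.

**Comparing two parameters.** Quantities belonging to $\tilde\theta$ carry a tilde. Define

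$$\psi_i=\tilde P_i^{-1}\circ P_i,\qquad w_i=\tilde\sigma_i^2/\psi_i',\qquad q(u)=\tilde\pi(\psi_1(u_1),\dots,\psi_p(u_p))\prod_i\psi_i'(u_i).$$

By (S.1) for $\tilde\theta$, the function $\partial_i(w_iq)+\psi_iq$ does not depend on $i$. Moreover,

$$\Delta:=q-\pi=\partial_1\cdots\partial_pD,\qquad D(u)=(C_{\tilde\theta}-C_\theta)(P_1(u_1),\dots,P_p(u_p)).$$

Put

$$f_i=\psi_i-u_i,\qquad\delta_i=\tilde\sigma_i^2-\sigma_i^2,\qquad g_i=w_i-\sigma_i^2=(\delta_i-\sigma_i^2f_i')/\psi_i'.$$

Subtracting (S.1) for $\theta$ shows that

$$\partial_i(g_i\pi+w_i\Delta)+f_i\pi+\psi_i\Delta\quad\text{does not depend on }i.\tag{S.4}$$

**Uniqueness.** Suppose that $\theta$ is admissible and that the right side of (2.2) vanishes. Then $q=\pi$ on an open box, and Lemma 1(a) applies to the functions $\psi_i$ and $w_i$. It gives $\psi_i=\kappa u+b$ and $\tilde\sigma_i=\kappa\sigma_i$. The normalizations force $\kappa=1$ and $b=0$. Thus $\tilde P_1=P_1$ on an interval, and everywhere by analyticity. Characteristic functions then give $\tilde G=G$, so $\tilde\theta=\theta$.

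**Proof of (i).** We follow the standard scheme from elliptic equations that combines an a priori estimate with uniqueness.

Suppose that (2.2) fails. Then there is a sequence of pairs $(\theta,\tilde\theta)$ along which $\epsilon=\sup_{[a',1-a']^p}|C_{\tilde\theta}-C_\theta|$ is of smaller order than the left side. The left side is bounded, so $\epsilon\to0$. By compactness and uniqueness, we may assume that $\theta$ and $\tilde\theta$ converge to the same admissible $\theta_*$. Then $\psi_i\to\mathrm{id}$ with all derivatives, locally uniformly.

Fix $a''\in(a',a)$ and let $I_i=P_{*,i}^{-1}([a'',1-a''])$. Put

$$N=\sum_i\Big(|\delta_i|+\sup_{I_i}|f_i|\Big).$$

Eventually $|D|\le\epsilon$ on $\prod_iI_i$, and the left side of (2.2) is $O(N)$. Hence $\epsilon/N\to0$. We claim that

$$|f_i(u)-f_i(u')|\le A(N+\epsilon)|u-u'|+A\epsilon,\qquad u,u'\in I_i.\tag{S.5}$$

We prove this for $i=1$; the other indices are treated in the same way. Fix a smooth probability density $\chi(u_2,\dots,u_p)$ supported in the interior of $\prod_{k\ge2}I_k$. Let $\zeta(u)$ have uniformly bounded derivatives up to order $p$ and vanish when $(u_2,\dots,u_p)$ is outside the support of $\chi$. Integration by parts gives

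$$\int_J\int\zeta\Delta\,du_2\cdots du_p\,du_1=O(\epsilon)\quad\text{uniformly over intervals }J\subset I_1.\tag{S.6}$$

Put $\bar\pi=\int\chi\pi$ and $\bar\Delta=\int\chi\Delta$, where here and in the next display the integrals are over $u_2,\dots,u_p$. The function $\bar\pi$ is bounded away from zero on $I_1$. Equate (S.4) for $i=1$ and $i=2$, and integrate against $\chi$:

$$(g_1\bar\pi+w_1\bar\Delta)'=-f_1\bar\pi+\int(\chi f_2-g_2\partial_2\chi)\pi+\int(\chi\psi_2-\chi\psi_1-w_2\partial_2\chi)\Delta.$$

The first two terms on the right are $O(N)$, once the derivative $f_2'$ in $g_2$ is removed by integration by parts. The last term is covered by (S.6). Thus $g_1\bar\pi+w_1\bar\Delta=\beta+O(N+\epsilon)$ on $I_1$, for some number $\beta$. Multiplying by $\psi_1'/\bar\pi$ gives

$$\delta_1-\sigma_1^2f_1'+\tilde\sigma_1^2\bar\Delta/\bar\pi=\beta\psi_1'/\bar\pi+O(N+\epsilon).$$

Integrate over $I_1$ and use (S.6) with $\zeta=\chi/\bar\pi$. This shows that $\beta=O(N+\epsilon)$. Integrating over $[u,u']$ now gives (S.5).

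By (S.5) and the Arzelà–Ascoli argument, along a subsequence $f_i/N$ converges uniformly to a Lipschitz function $\dot f_i$, and $\delta_i/N\to\dot\delta_i$. The limits satisfy $\sum_i(|\dot\delta_i|+\sup|\dot f_i|)=1$. Also, $g_i/N\to\dot g_i=\dot\delta_i-\sigma_{*,i}^2\dot f_i'$ in the sense of distributions.

Divide (S.4) by $N$. The terms involving $\Delta$ tend to zero as distributions, because $\epsilon/N\to0$. Lemma 1(b) at $\theta_*$ therefore gives $\dot f_i=\kappa u+b$ and $\dot\delta_i=2\kappa\sigma_{*,i}^2$. But $\delta_1=0$ and $f_1(0)=0$ by the normalizations. Hence $\kappa=b=0$, a contradiction.

**Proof of (ii).** Let $Z_n$ be the uniform distance between the empirical distribution function of the $U_j$ and the distribution function of $\pi_\theta$. Symmetrization and the entropy bound for orthants give $EZ_n\le A/\sqrt n$. Neither step requires identical distributions. By the bounded differences inequality,

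$$\Pr\{Z_n>(A+t)/\sqrt n\}\le e^{-2t^2}.\tag{S.7}$$

A copula is 1-Lipschitz in each argument, so

$$\|\hat C-C_\theta\|_\infty\le(p+1)Z_n+p/n.\tag{S.8}$$

By the definition of $\hat\theta$, we have $\|C_{\hat\theta}-C_\theta\|_\infty\le2\|\hat C-C_\theta\|_\infty$. The argument of $Q_{\hat\theta,i}$ in $\hat h_i(H_i(u))$ is within $Z_n+1/n$ of $P_i(u)$. When $Z_n+1/n$ is below a small constant and $u\in I$, this argument stays in a fixed interval $[a,1-a]$, on which $Q_{\theta,i}$ is uniformly Lipschitz. Part (i) then bounds the error in (ii) by $A(Z_n+1/n)$, and (S.7) completes the proof. ∎

### S.3. Proof of Proposition 1

Averaging a ratio of derivatives to recover a root-$n$ rate is an idea used by Horowitz (1996).

Take $C=C_\theta$, and in this section put $w_i=\sigma_i^2/(P_i^{-1})'$. In copula coordinates, (S.1) implies

$$w_1\ell_1+w_1'+P_1^{-1}=w_2\ell_2+w_2'+P_2^{-1}.$$

The mixed derivatives $\ell_{ik}$, $i\ne k$, are positive because $K''>0$. Differentiating the display in $v_3$ gives $\gamma=w_2/w_1$, and hence $a_i=w_i'/w_i$. Differentiating in $v_1$ and dividing by $w_1$ shows that the denominator of the fraction in (2.3) is $\sigma_1^2/w_1^2$. Likewise, its numerator is $\sigma_2^2/w_2^2$. Therefore $\mathcal I(C_\theta)\equiv\sigma_2^2$.

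On the support of $\chi$, the expression $\mathcal I$ is a smooth function of the derivatives of $C$ up to order seven, in a neighborhood of their true values. By (S.7) and (S.8), $k_b*\hat C$ estimates these derivatives with uniform error

$$O_P(b^{-7}n^{-1/2}+b^{16})=o_P(n^{-1/4}).$$

Expand $\mathcal I$ to first order and integrate by parts. This produces a smooth, compactly supported function $\zeta_\theta$ such that

$$\check\sigma_2^2-\sigma_2^2=\int\zeta_\theta(k_b*\hat C-C_\theta)+o_P(n^{-1/2})=\int\zeta_\theta(\hat C-C_\theta)+o_P(n^{-1/2}).$$

The second equality uses $b^{16}=o(n^{-1/2})$ and the smoothness of $\zeta_\theta$.

Let $Z(v)=\int_{v'\ge v}\zeta_\theta(v')\,dv'$ and $V_{ij}=P_i(U_{ij})$. The last integral in the display equals $n^{-1}\sum_jZ(R_j/n)-\int Z\,dC_\theta$, where $R_j=(R_{1j},R_{2j},R_{3j})$. By Taylor's theorem,

$$\frac1n\sum_jZ(R_j/n)=\frac1n\sum_jZ(V_j)+\frac1{n^2}\sum_{i,j,j'}\partial_iZ(V_j)\big(1\{V_{ij'}\le V_{ij}\}-V_{ij}\big)+O_P(1/n).$$

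The double sum over $j,j'$ has a bounded kernel, so the degenerate part of its Hoeffding decomposition is $O_P(1/n)$. Consequently,

$$\check\sigma_2^2-\sigma_2^2=\frac1n\sum_j\{\Psi_\theta(V_j)-E\Psi_\theta(V_j)\}+o_P(n^{-1/2}),$$

where

$$\Psi_\theta(v)=Z(v)+\sum_i\int\partial_iZ(v')1\{v_i\le v_i'\}\,dC_\theta(v').$$

The functions $\Psi_\theta$ are bounded and converge uniformly along the sequence of parameters. Lindeberg's theorem gives the result, with $\Gamma=\int\mathrm{Var}\{\Psi_\theta(V)\mid\mu\}\,dG(\mu)$ evaluated at the limiting parameter. ∎

### S.4. Proof of Theorem 2

Here $A$ denotes a constant depending on $p$ and $B$, and $L$ denotes a quantity of the form $A(\log n)^c$. Both may change from line to line. We may assume that $n$ is large. Write $U_{0j}=S_j$, and let $P_0$ and $\pi_0$ refer to $G*N(0,\tau^2)$. For a rank $r$, put $r'=\min(r,n+1-r)$.

**Preliminary bounds.** Let $\rho_i=\min(P_i,1-P_i)$. Tweedie's formula and Mills' ratio, together with $|\mu|\le B$, give

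$$|\pi_i'/\pi_i|\le A(1+|u|),\qquad\rho_i/A\le\pi_i\le A(1+|u|)\rho_i,\qquad0\le i\le p.\tag{S.9}$$

Put $\xi_{ir}=P_i^{-1}(r/(n+1))$. Take $M=A\sqrt{\log n}$ with $A$ large, so that $|\xi_{ir}|\le M$. By (S.9), the spacings $d_{ir}=\xi_{i,r+1}-\xi_{ir}$ satisfy

$$1/(Lr')\le d_{ir}\le A/r'.\tag{S.10}$$

For $1<r<n$, the function $P_i^{-1}$ varies by at most $A/r'$ on $((r-1)/n,r/n)$. The two end cells contribute $O(\log n/n)$ to the squared quantile distance. Hence the uniform distribution on the $\xi_{ir}$ is within $L/\sqrt n$ of $P_i$ in $W_2$. In particular, its mean $\bar\xi_i$ satisfies $|\bar\xi_i|\le L/\sqrt n$.

There is an event $\mathcal E$ of probability at least $1-An^{-3}$ on which $\max_{i,j}|U_{ij}|\le M$, $\|\hat C-C_\theta\|_\infty\le L/\sqrt n$, and, for all $u$,

$$\big|\#\{j:U_{ij}\le u\}-nP_i(u)\big|\le L\sqrt{n\rho_i(u)+1}\qquad(0\le i\le p),\tag{S.11}$$

$$\Big|\sum_{j:U_{ij}>u}(U_{ij}-U_{kj})-n\sigma_i^2\pi_i(u)\Big|\le L\sqrt{n(1-P_i(u))+1}\qquad(1\le i\ne k\le p),\tag{S.12}$$

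together with the mirror image of (S.12) for lower tails.

To see this, use (S.7), (S.8) and Bernstein's inequality at the points $P_i^{-1}(r/n)$. For (S.12), apply Bernstein's inequality separately to the positive and negative parts of $U_{ij}-U_{kj}$, truncated at $2M$. The expectation is given by (2.6), and truncation changes it by $O(1)$. Monotonicity in $u$ fills in the gaps between the points.

We work on $\mathcal E$ until the last paragraph. Let $U_{i(r)}$ denote the order statistics. Then

$$|nP_i(U_{i(r)})-r|\le L\sqrt{r'},\qquad|U_{i(r)}-\xi_{ir}|\le L/\sqrt{r'}.\tag{S.13}$$

The first bound follows from (S.11). If $r'$ exceeds a large power of $\log n$, then $\rho_i$ is of order $r'/n$ between $U_{i(r)}$ and $\xi_{ir}$, and (S.9) gives the second bound. For the remaining ranks, the bound $2M$ suffices.

**The gradient of (2.5).** The scores $x^0_{ir}=\xi_{ir}-\bar\xi_i$ are feasible. Put

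$$T_{ir}=\frac1{p-1}\sum_{k\ne i}\ \sum_{j:R_{ij}>r}(x^0_{i,R_{ij}}-x^0_{k,R_{kj}}).$$

We claim that

$$|T_{ir}-\sigma_i^2/d_{ir}|\le L\sqrt{r'}.\tag{S.14}$$

Suppose that $r\ge n/2$. The inner sum involves at most $r'$ genes, and these have distinct ranks on every platform. By (S.13), replacing their scores by their readings costs at most $L\sum_{l\le r'}l^{-1/2}\le L\sqrt{r'}$. By (S.12) and (S.13), the resulting sum is within $L\sqrt{r'}$ of $n\sigma_i^2\pi_i(U_{i(r)})$.

Next, $1/d_{ir}=(n+1)\pi_i(u^*)$ for some $u^*\in[\xi_{ir},\xi_{i,r+1}]$. The derivative of $\pi_i\circ P_i^{-1}$ is $(\pi_i'/\pi_i)\circ P_i^{-1}$, which is bounded by $L$ on $P_i([-M,M])$. The first bound in (S.13) therefore gives $|n\pi_i(U_{i(r)})-1/d_{ir}|\le L\sqrt{r'}$. This proves (S.14) for $r\ge n/2$. For $r<n/2$, use lower tails and the fact that the scores sum to zero.

**The minimizer of (2.5).** Fix any grid point $s$, and put

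$$\eta_s=1+\sqrt n\,|s-\sigma|,\qquad f=\hat x-x^0,\qquad y_{ir}=(\hat x_{i,r+1}-\hat x_{ir})/d_{ir}.$$

Summation by parts gives

$$\nabla\mathcal F_s(x^0)\cdot f=\sum_{i,r}z_{ir}(y_{ir}-1),\qquad z_{ir}=T_{ir}d_{ir}-s_i^2.$$

By (S.10) and (S.14), $|z_{ir}|\le L\eta_s/\sqrt{r'}$.

Optimality gives $\nabla\mathcal F_s(\hat x)\cdot f\le0$. The quadratic part of $\mathcal F_s$ is convex, so

$$\sum_{i,r}s_i^2\frac{(y_{ir}-1)^2}{y_{ir}}\le\{\nabla\mathcal F_s(\hat x)-\nabla\mathcal F_s(x^0)\}\cdot f\le\sum_{i,r}|z_{ir}|\,|y_{ir}-1|.$$

The constraint on the scores implies $\sum_rd_{ir}y_{ir}\le2\log n$. By the Cauchy–Schwarz inequality and (S.10),

$$\sum_{i,r}\frac{(y_{ir}-1)^2}{y_{ir}}\le A\sum_{i,r}z_{ir}^2y_{ir}\le L\eta_s^2\sum_{i,r}d_{ir}y_{ir}\le L\eta_s^2.$$

Let $r_0=\lceil n/2\rceil$. Sum over the spacings $l$ between $r$ and $r_0$, for which $d_{il}\le A/r'$:

$$|f_{ir}-f_{ir_0}|\le\Big(\sum_l\frac{(y_{il}-1)^2}{y_{il}}\Big)^{1/2}\Big(\sum_ld_{il}^2y_{il}\Big)^{1/2}\le\frac{L\eta_s}{\sqrt{r'}}.$$

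Since $\sum_rf_{ir}=0$, averaging over $r$ gives $|f_{ir_0}|\le L\eta_s/\sqrt n$. With (S.13), we conclude that for every $s$,

$$|\hat x_{ir}-U_{i(r)}|\le\frac{L\eta_s}{\sqrt{r'}},\qquad\frac1n\sum_j(\hat S_j-S_j)^2\le\frac{L\eta_s^2}n.\tag{S.15}$$

**Selection of $s$.** By (S.13) with $i=0$ and (S.15), the empirical distribution of the $\hat S_j$ is within $L\eta_s/\sqrt n$ of $P_0$ in $W_2$. Rounding $G$ to the grid gives a competitor in Step 2, and replacing $\tau_s$ by $\tau$ costs at most $A|s-\sigma|$. Hence

$$W_2\big(G_s*N(0,\tau^2),\,P_0\big)\le L\eta_s/\sqrt n.\tag{S.16}$$

Under a parameter $(G',\sigma)$, the vector of readings is $S\mathbf 1+E$, where $S\sim G'*N(0,\tau^2)$ and $E$ is an independent normal vector. The law of $E$ does not involve $G'$, and $\mathrm{Var}(E_i)=\sigma_i^2-\tau^2\ge1/A$. Thus $\Pr(t\mathbf 1+E\le u)$ is $A$-Lipschitz in $t$. Changing $\sigma$ to $s$ costs at most $A|s-\sigma|$ in total variation. It follows from (S.16) that the joint distribution functions under $(G_s,s)$ and $\theta$, and hence their copulas, differ by at most $L\eta_s/\sqrt n$.

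Some grid point has $\eta_s\le A$. The selected $s$ therefore satisfies $\|C_{(G_s,s)}-C_\theta\|_\infty\le L/\sqrt n$. The parameters in (2.4) form a compact admissible set, also when $p=2$, and all the candidates $(G_s,s)$ lie in a fixed compact set. Theorem 1(i) gives $\eta_s\le L$. Now (S.15) proves part (i), and it bounds the first loss in part (ii) on $\mathcal E$.

**The Bayes rule.** For the selected $s$, let $\tilde P_0$ and $\tilde\pi_0$ refer to $G_s*N(0,\tau^2)$, and put $F=\tilde P_0-P_0$. Fix $|t|\le M$, and let $h=1/(4\log n)$ and $J=[t-h,t+h]$.

By (S.16), there is a coupling of $S\sim P_0$ and $\tilde S\sim\tilde P_0$ with $E(S-\tilde S)^2\le L/n$. The value $|F(x)|$ is at most the probability that $x$ lies between $S$ and $\tilde S$. By (S.9), $\pi_0\le A\pi_0(t)$ on $[t-3h,t+3h]$. Therefore

$$\int_J|F|\le E\big[|S-\tilde S|\,1\{|S-t|\le3h\}\big]+2h\Pr\{|S-\tilde S|\ge2h\}\le L\Big(\sqrt{\frac{\pi_0(t)}n}+\frac1n\Big).$$

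The function $F$ is entire and is bounded by $A$ on the strip $|\mathrm{Im}\,z|\le1$. Its Taylor polynomial $\mathcal P$ at $t$ of degree $k=\lceil\log n\rceil$ thus differs from $F$ by at most $A/n$ on $J$. Markov's inequality for polynomials states that $\sup_J|\mathcal P'|\le k^2h^{-1}\sup_J|\mathcal P|$. It also implies $\sup_J|\mathcal P|\le4k^2h^{-1}\int_J|\mathcal P|$. Consequently,

$$|F'(t)|+|F''(t)|\le L\Big(\sqrt{\frac{\pi_0(t)}n}+\frac1n\Big).$$

By Tweedie's formula,

$$m_{G_s,\tau}-m_{G,\tau}=\tau^2\,\frac{F''-(\tilde\pi_0'/\tilde\pi_0)F'}{\pi_0}.$$

Here $|\tilde\pi_0'/\tilde\pi_0|\le L$ at $t$. Use this formula when $n\pi_0(t)\ge1$, and the trivial bound $2B$ otherwise. We obtain

$$|m_{G_s,\tau}(t)-m_{G,\tau}(t)|^2\le\frac L{n\pi_0(t)},\qquad|t|\le M.\tag{S.17}$$

The right side is not random, so (S.17) can be evaluated at $t=S_j$ although $G_s$ depends on $S_j$. The average density of the $S_j$ is $\pi_0$, and hence

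$$\frac1n\sum_jE\Big[1_{\mathcal E}\,|m_{G_s,\tau}(S_j)-m_{G,\tau}(S_j)|^2\Big]\le\frac Ln\int_{-M}^Mdt\le\frac Ln.$$

The derivatives of $m_{G_s,\tau}(t)$ in $t$ and in $\tau$ are posterior covariances, bounded by $A$ and $A(1+|t|)$ respectively. So on $\mathcal E$,

$$|\hat\mu_j-m_{G_s,\tau}(S_j)|\le A|\hat S_j-S_j|+L/\sqrt n,$$

and (S.15) applies.

Finally, $|\hat\mu_j|\le B$, $|m_{G,\tau}|\le B$, $|\hat S_j|\le\log n$ and $ES_j^4\le A$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $o(1/n)$ to both losses. ∎

### S.5. Proof of Proposition 2

We use moment matching, as in Wu and Yang (2020). In this section $\pi$ is the usual constant.

Let $k=\lceil\log n\rceil$. Gauss–Hermite quadrature gives a random index $J\in\{1,\dots,k\}$ and nodes $|z_J|\le2\sqrt k$ such that $z_J$ has the first $2k-1$ moments of $N(0,1)$. Let $J'$ be independent of $J$ and uniform on $\{0,\dots,k\}$. Put

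$$\mu=\cos\frac{\pi\{2(k+1)J'+J\}}{(k+1)^2}.$$

Given $J$, the angle is uniform on $k+1$ equally spaced points of the circle. So the conditional moments of $\mu$ up to order $k$ are those of the arcsine distribution on $[-1,1]$.

Distinct pairs $(J,J')$ give distinct values of $\mu$, separated by at least $2(k+1)^{-4}$. Using disjoint smooth bumps, we can choose $f$ with $f(\mu)=\mu+\sqrt\delta\,z_J$ at these values and

$$\|f-\mathrm{id}\|_{C^q}\le A\sqrt{\delta k}\,k^{4q}.$$

This is at most $\eta$ when $\delta$ is a small multiple of $k^{-8q-1}$.

Compare two members of $\mathcal M(q,\eta)$. The first has this $f$, this law of $\mu$, and $\sigma_2^2=1$. The second has $f=\mathrm{id}$, an arcsine level $\mu'$, and $\sigma_2^2=1+\delta$. Both are location mixtures of $N(0,I_p)$, with mixing vectors

$$\vartheta=\mu\mathbf 1+\sqrt\delta\,z_J\mathbf e_2,\qquad\vartheta'=\mu'\mathbf 1+\sqrt\delta\,Z\mathbf e_2,$$

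where $Z$ is an independent standard normal variable and $\mathbf e_2$ is the second coordinate vector. Their mixed moments agree up to total degree $k$.

Expand the density ratio of $N(\vartheta,I_p)$ to $N(0,I_p)$ in Hermite polynomials. The term of degree $l$ is a homogeneous polynomial in $\vartheta$, and its $L^2$ norm under $N(0,I_p)$ is $|\vartheta|^l/\sqrt{l!}$. Using $E|Z|^l\le\sqrt{l!}$, the $L^1$ distance between the two mixtures is at most

$$\sum_{l>k}\frac{E|\vartheta|^l+E|\vartheta'|^l}{\sqrt{l!}}\le\sum_{l>k}\Big\{\frac{A^l}{\sqrt{l!}}+(2\sqrt\delta)^l\Big\}=o(1/n).$$

The total variation distance between the two laws of the whole sample therefore tends to zero. Their values of $\sigma_2^2$ differ by $\delta$, and Le Cam's two-point argument completes the proof. ∎
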